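# The Exact Rate of $(1,\infty)$-RLL Subcodes of Reed–Muller Codes, with Estimates for Other Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the codewords of a binary linear code that satisfy a constraint. Rameshwar and Kashyap expressed this number as a signed sum over the dual code, and asked for its growth rate in specific families of codes. For lexicographically ordered Reed–Muller codes whose rates tend to any $R\in(0,1)$, we prove that the rate of the $(1,\infty)$-runlength-limited subcode tends to
$$\max\Big\{\frac R2,\ R-1+\log_2\frac{1+\sqrt5}{2}\Big\}.$$
This follows from a finite-length estimate for interleavings of an arbitrary linear code. The error in that estimate depends only on the interleaving depth and on the performance of the code over the erasure channel. For the same Reed–Muller codes, we also treat every constraint of positive capacity presented by an irreducible deterministic graph whose period is a power of two. Here we prove a lower bound for all $R\in(0,1)$, and show that it is exact when $R$ is sufficiently close to $1$.

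## I. Introduction

Recording and communication systems often accept only those sequences that obey a constraint [10]. A simple way to protect such sequences from noise is to use the constrained codewords of a good linear code, since these inherit the decoder of that code. The rate of the scheme is determined by $N(\mathcal C;\mathcal A)=|\mathcal C\cap\mathcal A|$, where $\mathcal C$ is the code and $\mathcal A$ is the constraint.

The main counting theorem of Rameshwar and Kashyap [1, Theorem III.1] is the identity
$$N(\mathcal C;\mathcal A)=|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}\widehat{\mathbb 1_{\mathcal A}}(\mathbf s).$$
At constant rate, the sum has exponentially many terms of both signs, and it does not reveal even the exponent of $N(\mathcal C;\mathcal A)$. Finding that exponent for specific codes of rate $R\in(0,1)$ is the first open problem listed in [1].

The closest earlier work concerns Reed–Muller (RM) codes in lexicographic order and the $(d,\infty)$-runlength-limited (RLL) constraint, whose capacity we denote by $\kappa_d$. For $d=1$, the paper [2] gives the lower bound $\max\{R/2,R-3/8\}$ on the rate of the constrained subcode. For a canonical sequence of RM codes, it also gives the upper bound $\min\{7R/8,\kappa_1\}$. Sampling estimates in [3] indicate that the lower bound is not tight. For $d\ge2$, the paper [2] constructs subcodes of rate $R\,2^{-\lceil\log_2(d+1)\rceil}$, and leaves upper bounds for nonlinear subcodes open. An averaging argument of Patapoutian and Kumar [4] gives the rate $\kappa_d-1+R$, but only in an unspecified coset of the code.

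We close the gap for $d=1$: for every $R\in(0,1)$, the rate is exactly $\max\{R/2,\kappa_1-1+R\}$. Thus a linear subcode is asymptotically optimal among all constrained subcodes up to $R=2-2\kappa_1\approx0.6115$. Beyond that rate, the coset average is exact. The main new tool is a bound on the spectral norm of the matrix recording which pairs of codewords have disjoint supports. Its proof follows the induction scheme of Samorodnitsky's noisy-function inequality [5], with a new matrix inequality as the one-coordinate step.

We then consider constraints of capacity $C_0>0$ presented by an irreducible, aperiodic, deterministic graph. We show that lexicographically ordered RM codes themselves attain the coset-averaging rate $C_0-1+R$, and that this is the exact rate for $R$ close to $1$. A modified formula holds when the period is a power of two. For the $(d,\infty)$-RLL constraints with $d\ge2$, we also give an explicit upper bound at all rates, but we determine the exact value only at high rates.

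Section II contains definitions and the known results that we use. Section III states and proves the main theorems. Section IV applies them to particular constraints, and Section V lists open questions.

## II. Preliminaries

### A. Notation

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. We write $w(\mathbf x)$ for Hamming weight and $\|\cdot\|$ for spectral norm. The notation $E\sim\lambda$ means that the random set $E$ contains each coordinate independently with probability $\lambda$.

Let $S^d$ be the set of binary words having at least $d$ zeros between any two ones. Put $\varphi=(1+\sqrt5)/2$, so that $\kappa_1=\log\varphi$, and define
$$\psi(R)=\max\{R/2,\ \kappa_1-1+R\}.$$

For $F:\mathbb F_2^n\to\mathbb R$, let $\widehat F(\mathbf s)=2^{-n}\sum_{\mathbf x}F(\mathbf x)(-1)^{\mathbf x\cdot\mathbf s}$. By linearity, the identity of [1] gives
$$\sum_{\mathbf c\in\mathcal C}F(\mathbf c)=|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}\widehat F(\mathbf s).\tag{1}$$

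### B. Interleaved Codes and Reed–Muller Codes

Let $\mathcal C$ be a binary linear code of length $n$. Its depth-$k$ interleaving $\mathcal C^{[k]}$ consists of the $n\times k$ arrays whose columns lie in $\mathcal C$, read row by row. It has the same rate as $\mathcal C$, and its dual is $(\mathcal C^\perp)^{[k]}$. Writing $X_i$ for row $i$ of an array $X$, we define, for $f:\mathbb F_2^k\to[0,\infty)$,
$$Z(\mathcal C;f)=\sum_{X\in\mathcal C^{[k]}}\prod_{i=1}^nf(X_i).$$

Applying a linear map $Q:\mathbb F_2^k\to\mathbb F_2^J$ to every row gives a linear map $\mathcal C^{[k]}\to\mathcal C^{[J]}$. This map is injective or surjective whenever $Q$ is, since a one-sided inverse of $Q$ acts in the same way.

The code $\mathrm{RM}(m,r)$ consists of the evaluations on $\mathbb F_2^m$ of the polynomials of degree at most $r$. Its coordinates are always in lexicographic order. For $k=2^j$ and $j\le r\le m-j$,
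$$\mathrm{RM}(m-j,r-j)^{[k]}\ \subseteq\ \mathrm{RM}(m,r)\ \subseteq\ \mathrm{RM}(m-j,r)^{[k]}.\tag{2}$$
Indeed, a column is obtained by fixing the last $j$ variables. This does not raise the degree, and the indicator of a column has degree $j$. Nestings of this kind are standard; see, for example, [7].

**Throughout, we fix a sequence $\mathrm{RM}(m,r_m)$ whose rates tend to $R\in(0,1)$.** For fixed $j$, the rates of the two outer codes in (2) also tend to $R$, because $2^{-m}\max_i\binom mi=O(m^{-1/2})$. For a set $\mathcal A$ of binary words, let $\underline{\mathsf R}(\mathcal A)$ and $\overline{\mathsf R}(\mathcal A)$ be the lower and upper limits of
$$2^{-m}\log N(\mathrm{RM}(m,r_m);\mathcal A).$$
When they agree, we write $\mathsf R(\mathcal A)$.

### C. Erasures

Let $\mathcal C_E$ be the subcode of $\mathcal C$ supported on $E$. Define
$$H_\lambda(\mathcal C)=\mathbb E_{E\sim\lambda}\dim\mathcal C_E,\qquad \Delta(\mathcal C)=\frac1nH_{1-\mathrm{rate}(\mathcal C)}(\mathcal C).$$
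Thus $H_\lambda(\mathcal C)$ is the entropy of a uniform codeword given the output of an erasure channel with erasure probability $\lambda$. Adding one element to $E$ raises $\dim\mathcal C_E$ by at most one. Hence
$$0\le H_{\lambda'}(\mathcal C)-H_\lambda(\mathcal C)\le(\lambda'-\lambda)n\qquad(\lambda\le\lambda').\tag{3}$$

**Theorem II.1** (Kudekar et al. [6]). *For RM codes whose rates tend to $R\in(0,1)$, and any erasure probability $\lambda<1-R$, the expected fraction of unrecoverable coordinates tends to zero.*

The dimension of $\mathcal C_E$ is at most the number of unrecoverable coordinates. Together with (3), this shows that for any such sequence of codes,
$$H_{1-R}(\mathcal C)=o(n)\quad\text{and}\quad\Delta(\mathcal C)\to0.\tag{4}$$

**Theorem II.2** (Samorodnitsky [5, Proposition 1.3], applied to $\mathcal C^\perp$). *For every binary linear code $\mathcal C$ and every $\theta\in[0,1]$,*
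$$\sum_{\mathbf c\in\mathcal C}\theta^{w(\mathbf c)}=\mathbb E_{E\sim\theta}|\mathcal C_E|\le2^{H_{\log(1+\theta)}(\mathcal C)}.$$

## III. Main Results

### A. Counting $(1,\infty)$-RLL Codewords

Our first theorem holds at every finite length.

**Theorem III.1.** *Let $\mathcal C$ be any binary linear code of length $n$ and rate $R\in(0,1)$. For every $k\ge1$,*
$$\frac{k-1}{k}\,\psi(R)\ \le\ \frac{\log N(\mathcal C^{[k]};S^1)}{nk}\ \le\ \frac{k-1}{k}\big(\psi(R)+\Delta(\mathcal C)\big)+\frac Rk.$$

The two sides agree asymptotically when $k\to\infty$ and $\Delta(\mathcal C)\to0$. In particular, they determine the rate for RM codes.

**Theorem III.2.** *For lexicographically ordered RM codes whose rates tend to any $R\in(0,1)$, we have $\mathsf R(S^1)=\psi(R)$.*

*Proof.* Fix $k=2^j$ and apply Theorem III.1 to the two outer codes in (2). By (4),
$$\tfrac{k-1}{k}\psi(R)\le\underline{\mathsf R}(S^1)\le\overline{\mathsf R}(S^1)\le\tfrac{k-1}{k}\psi(R)+\tfrac Rk.$$
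Now let $j\to\infty$. ∎

The proof of Theorem III.1 needs a lemma and a proposition. Fix $\lambda\in(0,1)$ and put
$$K=2^{\psi(1-\lambda)},\qquad\text{so that}\qquad K^2=\max\{2^{1-\lambda},\ \varphi^24^{-\lambda}\}.$$

**Lemma III.1.** *Let $a,b,c\in[0,1]$, and let $z$ be the squared spectral norm of $\begin{pmatrix}a&b\\c&0\end{pmatrix}$. If $t\ge z$ and $t\ge(a^2+b^2)(a^2+c^2)$, then $z\le K^2t^\lambda$.*

*Proof.* The norm of a nonnegative matrix is monotone in its entries, so $z\le\varphi^2$. Put $\lambda_0=\log(\varphi^2/2)$. Since $\varphi^{10}<128$, we have $0<\lambda_0<2/5$. It suffices to prove
$$z\le2(t/2)^{\lambda_0}=\varphi^2(t/4)^{\lambda_0}.\tag{5}$$
Indeed, for $\lambda\le\lambda_0$, a weighted geometric mean of (5) and $z\le\varphi^2$ gives $z\le\varphi^2(t/4)^\lambda$. For $\lambda\ge\lambda_0$, a weighted geometric mean of (5) and $z\le t$ gives $z\le2(t/2)^\lambda$.

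If $z\le2$, then $z\le2(z/2)^{\lambda_0}$, and (5) follows from $z\le t$. So fix $z\in(2,\varphi^2]$, and write $A=a^2$, $B=b^2$, $C=c^2$. We shall show that
$$\Pi:=(A+B)(A+C)\ \ge\ g(z):=2(z/2)^{1/\lambda_0},$$
which implies (5). The function $g$ is convex, with $g(2)=2$ and $g(\varphi^2)=4$.

The characteristic equation $z^2-(A+B+C)z+BC=0$ gives
$$A=z-B-C+BC/z.\tag{6}$$
Keeping $z$ fixed, we regard $A$ as the function (6) and minimize $\Pi$ over the pairs $(B,C)\in[0,1]^2$ for which $A\le1$. All these pairs have $B,C>0$, because $z>2$. For fixed $C$,
$$\Pi=\big(z-C+BC/z\big)\big(z-B(1-C/z)\big)$$
is concave in $B$. The admissible values of $B$ form an interval, at whose endpoints $A=1$ or $B=1$. We can therefore move $B$ to an endpoint without increasing $\Pi$. If $A<1$ after this move, we do the same with $C$. Two cases remain.

*Case $A=1$.* By (6), $B+C=z-1+BC/z$. The inequality $(1-B)(1-C)\ge0$ then gives $BC\ge z(z-2)/(z-1)$. Hence
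$$\Pi=z+\frac{z+1}{z}BC\ \ge\ 2z-\frac{2}{z-1}.$$
The right side is concave in $z$, and agrees with $g$ at $z=2$ and at $z=\varphi^2$. It is therefore at least $g(z)$ between these points.

*Case $B=C=1$.* Here $\Pi=(z-1+1/z)^2$, and
$$z\frac{d}{dz}\ln\Pi=\frac{2(z^2-1)}{z^2-z+1}<\frac52<\frac1{\lambda_0}.$$
The first inequality is equivalent to $z^2-5z+9>0$. Thus $\Pi/g$ is decreasing in $z$. It equals $1$ at $z=\varphi^2$, so again $\Pi\ge g(z)$. ∎

We next lift the lemma to words of length $n$. The induction requires multisets of words in place of codes.

For a finite multiset $U$ of words of length $n$, let $M_E(U)$ be the largest number of members of $U$ that agree with one another outside $E$. Define $\Lambda(U)$ by
$$\log\Lambda(U)=\mathbb E_{E\sim\lambda}\log M_E(U),$$
with $\Lambda(\emptyset)=0$. Up to normalization, this is the quantity in the $\ell_\infty$ inequality of [5]. For a linear code, $\Lambda(\mathcal C)=2^{H_\lambda(\mathcal C)}$.

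Let $T(U,U')$ be the matrix with rows indexed by $U$ and columns by $U'$, whose entry is $1$ if the two words have disjoint supports and $0$ otherwise.

**Proposition III.1.** *For all finite multisets $U,U'$ of words of length $n$,*
$$\|T(U,U')\|\le K^n\sqrt{\Lambda(U)\Lambda(U')}.$$

*Proof.* We may assume that $U$ and $U'$ are nonempty. If $n=0$, all entries of the matrix are $1$, and both sides equal $\sqrt{|U||U'|}$.

Let $n\ge1$. For $i\in\{0,1\}$, form $U_i$ by taking the members of $U$ that end in $i$ and deleting their last bit. Let $U_+$ be the multiset union of $U_0$ and $U_1$, with multiplicities added. Put
$$\alpha=\max_i\Lambda(U_i),\qquad\beta=\Lambda(U_+).$$
For $E\subseteq[n-1]$, we have $M_E(U)=\max_iM_E(U_i)$ and $M_{E\cup\{n\}}(U)=M_E(U_+)$. Consequently,
$$\Lambda(U)\ge\alpha^{1-\lambda}\beta^\lambda.\tag{7}$$
Define the primed quantities likewise, and set
$$\gamma=K^{n-1}\sqrt{\alpha\alpha'},\qquad t=\frac{\beta\beta'}{\alpha\alpha'}.$$

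With $T_{ij}=T(U_i,U_j')$, we have
$$T:=T(U,U')=\begin{pmatrix}T_{00}&T_{01}\\T_{10}&0\end{pmatrix}.$$
The first block row is $T(U_0,U_+')$, and the first block column is $T(U_+,U_0')$. Also, $T$ is entrywise at most $T(U_+,U_+')$. The induction hypothesis therefore gives
$$\|T_{ij}\|\le\gamma,\quad\|T(U_0,U'_+)\|^2\le\gamma^2\frac{\beta'}{\alpha'},\quad\|T(U_+,U'_0)\|^2\le\gamma^2\frac\beta\alpha,\quad\|T\|^2\le\gamma^2t.\tag{8}$$

Choose nonnegative unit vectors $\mathbf u,\mathbf v$ with $\mathbf u^{\mathsf T}T\mathbf v=\|T\|$. Let $\mathbf u_0,\mathbf u_1$ and $\mathbf v_0,\mathbf v_1$ be their blocks, each rescaled to unit length unless it is zero or empty. Put
$$a=\mathbf u_0^{\mathsf T}T_{00}\mathbf v_0/\gamma,\qquad b=\mathbf u_0^{\mathsf T}T_{01}\mathbf v_1/\gamma,\qquad c=\mathbf u_1^{\mathsf T}T_{10}\mathbf v_0/\gamma.$$
The matrix $\gamma\begin{pmatrix}a&b\\c&0\end{pmatrix}$ represents a compression of $T$ to subspaces containing $\mathbf u$ and $\mathbf v$. Its norm is therefore exactly $\|T\|$. In the notation of Lemma III.1, $\|T\|^2=\gamma^2z$.

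By (8), we have $a,b,c\in[0,1]$, $a^2+b^2\le\beta'/\alpha'$, $a^2+c^2\le\beta/\alpha$ and $z\le t$. Lemma III.1 and (7) now give
$$\|T\|^2\le\gamma^2K^2t^\lambda=K^{2n}(\alpha\alpha')^{1-\lambda}(\beta\beta')^\lambda\le K^{2n}\Lambda(U)\Lambda(U').\qquad∎$$

*Proof of Theorem III.1.* For the upper bound, take $\lambda=1-R$ and $T=T(\mathcal C,\mathcal C)$. Consecutive columns of a constrained array have disjoint supports. By Proposition III.1,
$$N(\mathcal C^{[k]};S^1)\le\mathbf 1^{\mathsf T}T^{k-1}\mathbf 1\le|\mathcal C|\,\|T\|^{k-1}\le2^{nR}\,2^{n(k-1)(\psi(R)+\Delta(\mathcal C))}.$$

For the lower bound, we may assume $k\ge2$. Set the last column to zero, and let $\ell=k-1$. It is then enough that each row of the first $\ell$ columns lie in $S^1$. Setting the even columns to zero gives $|\mathcal C|^{\lceil\ell/2\rceil}\ge2^{n\ell R/2}$ such arrays.

To obtain the other term of $\psi$, fix the $\lceil\ell/2\rceil$ odd columns arbitrarily. An even column can be any word of $\mathcal C_E$, where $E$ is the set on which its neighbouring columns vanish. Since $|\mathcal C_E|\ge2^{|E|-(1-R)n}$,
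$$N(\mathcal C^{[k]};S^1)\ge2^{-(1-R)n\lfloor\ell/2\rfloor}Z(\mathcal C;f),$$
where $f(\mathbf y)$ counts the length-$\ell$ words of $S^1$ whose odd positions form $\mathbf y$.

The function $f$ is a product, over the even positions, of factors $1+\mathbb 1_V$ with $V$ a linear subspace. It is thus a sum of indicators of subspaces, so $\widehat f\ge0$. Applying (1) to the interleaved code and keeping only the zero term, we get
$$Z(\mathcal C;f)\ge2^{-(1-R)n\lceil\ell/2\rceil}\Big(\sum_{\mathbf y}f(\mathbf y)\Big)^n.$$
The last sum counts the length-$\ell$ words of $S^1$, and is at least $\varphi^\ell$ by the Fibonacci recurrence. Hence $N(\mathcal C^{[k]};S^1)\ge2^{n\ell(\kappa_1-1+R)}$. ∎

### B. A Lower Bound for General Constraints

For a nonempty set $\mathcal B\subseteq\mathbb F_2^k$, let $\dim\mathcal B$ be the dimension of its affine hull.

**Theorem III.3.** *Let $k$ be a power of two, and let $\mathcal B\subseteq\mathbb F_2^k$ be nonempty. Suppose that every concatenation of words of $\mathcal B$ lies in $\mathcal A$. Then, for every $R\in(0,1)$,*
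$$\underline{\mathsf R}(\mathcal A)\ge\frac{\log|\mathcal B|-(1-R)\dim\mathcal B}{k}.$$

We deduce this from the next lemma, whose proof is the iterated Cauchy–Schwarz argument familiar from Gowers norms [9].

**Lemma III.2.** *Let $\mathcal C=\mathrm{RM}(m,r)$ with $1\le r<m$, and let $n=2^m$.*

1. *For nonnegative functions $f,f'$ on $\mathbb F_2^k$, we have $Z(\mathcal C;f+f')^{1/n}\le Z(\mathcal C;f)^{1/n}+Z(\mathcal C;f')^{1/n}$.*
2. *For nonempty $\mathcal B\subseteq\mathbb F_2^k$, we have $Z(\mathcal C;\mathbb 1_{\mathcal B})^{1/n}\ge|\mathcal B|\,2^{-(1-\mathrm{rate}(\mathcal C))\dim\mathcal B}$.*

*Proof.* Index the rows by $x\in\mathbb F_2^m$. We first show that, for any nonnegative functions $f_x$,
$$\sum_{X\in\mathcal C^{[k]}}\prod_xf_x(X_x)\le\prod_xZ(\mathcal C;f_x)^{1/n}.\tag{9}$$

Split the rows according to the value of $x_i$. By the Plotkin decomposition, an array lies in $\mathcal C^{[k]}$ exactly when its two halves lie in the same coset of $\mathrm{RM}(m-1,r-1)^{[k]}$ in $\mathrm{RM}(m-1,r)^{[k]}$. The left side of (9) is therefore a sum, over these cosets, of a product of two sums, one for each half.

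By Cauchy–Schwarz, it is at most the geometric mean of two expressions of the same form. In the first, each $f_x$ is replaced by the function whose index has $x_i$ set to $0$. In the second, $x_i$ is set to $1$. Repeating this for $i=1,\dots,m$ proves (9).

Part 1 follows by expanding $\prod_x(f+f')(X_x)$ and applying (9) to each term.

For part 2, note that $\mathcal C$ contains the all-ones word, which settles the case $\dim\mathcal B=0$. Otherwise, an affine parametrization of the hull of $\mathcal B$, applied to every row, embeds $\mathcal C^{[\dim\mathcal B]}$ in $\mathcal C^{[k]}$. We may thus assume $k=\dim\mathcal B$.

In (9), take $f_x=\mathbb 1_{\mathcal B}$ for one row and $f_x=1$ for all others. Each row of a uniformly random array is uniform on $\mathbb F_2^k$, so
$$|\mathcal C|^k\,|\mathcal B|\,2^{-k}\le Z(\mathcal C;\mathbb 1_{\mathcal B})^{1/n}\,|\mathcal C|^{k(1-1/n)}.$$
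This rearranges to the claim. ∎

*Proof of Theorem III.3.* Use the first inclusion in (2), and apply part 2 of the lemma to $\mathrm{RM}(m-j,r_m-j)$, where $k=2^j$. ∎

### C. Exact Rates for High-Rate Codes

Let $G$ be a finite, strongly connected directed graph with binary edge labels. We assume that $G$ is deterministic, meaning that the edges leaving a state have distinct labels. Let $P$ be its period and $2^{C_0}$ its Perron eigenvalue, and assume $C_0>0$. The constraint $\mathcal A$ consists of the labels of walks that start in a prescribed nonempty set of states.

Fix a permitted starting state $v$, and let $\mathcal B_k$ be the set of labels of closed walks of length $k$ at $v$. By Perron–Frobenius theory, $\log|\mathcal B_k|=kC_0+O(1)$ for large multiples $k$ of $P$.

Identify a word $x_0x_1\cdots$ with the vector in $\mathbb F_2[D]^P$ whose $i$th entry is $\sum_tx_{Pt+i}D^t$, for $0\le i<P$. Let $q$ be the dimension, over the field $\mathbb F_2(D)$, of the span of
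$$\{\mathbf a+\mathbf b:\ \mathbf a,\mathbf b\in\mathcal B_k,\ P\mid k\},$$
and put $\nu=q/P$. Since $C_0>0$, we have $1\le q\le P$. In particular, $\nu=1$ when $G$ is aperiodic.

**Theorem III.4.** *Let $\mathcal A$ be as above, with $P\in\{1,2,4,\dots\}$. For every $R\in(0,1)$,*
$$\underline{\mathsf R}(\mathcal A)\ge C_0-\nu(1-R).$$
*Moreover, there is an $R_0<1$, depending only on $G$ and $v$, such that $\mathsf R(\mathcal A)=C_0-\nu(1-R)$ for all $R\in[R_0,1)$.*

*Proof.* Projection onto some $q$ of the $P$ entries is injective on the span defining $q$. The entries of a length-$k$ word have degree less than $k/P$, so $\dim\mathcal B_k\le\nu k$. The lower bound follows from Theorem III.3 with $\mathcal B=\mathcal B_k$, on letting $k\to\infty$ through powers of two.

We prove the upper bound in three steps.

*Step 1: choice of $R_0$.* Choose $q$ pairs $(\mathbf a_i,\mathbf b_i)$ as above whose sums are independent over $\mathbb F_2(D)$. By appending a common closed walk to both members of each pair, we may assume that all these words lie in one set $\mathcal B_\ell$. Choose a multiple $\ell_0$ of $P$ such that every state in the periodic class of $v$ has a walk of length $\ell_0$ to $v$. Put $L=\ell_0+\ell$.

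Let $\xi$ be a positive right Perron vector. Give each edge $u\to u'$ the transition probability $2^{-C_0}\xi_{u'}/\xi_u$, and let $p\in(0,1)$ be the smallest of these probabilities. Define
$$\theta=(1-p^L)^{1/L},\qquad R_0=\log(1+\theta)<1.$$

Fix a large $k=2^j$. Let $\mu_u$ be the distribution of the first $k$ labels of this Markov chain, started at $u$. Every word in the support of $\mu_u$ has probability at least $\sigma2^{-kC_0}$, where $\sigma=\min\xi/\max\xi$.

*Step 2: Fourier decay.* Fix $u$. Let $I$ be the set of integers $t\in[0,k-L]$ such that the chain is in the class of $v$ after $t$ steps. These integers form one residue class modulo $P$ within the interval. For $t\in I$ and $i\in[q]$, define the concatenation
$$\mathbf e_{i,t}=0^{t+\ell_0}\,(\mathbf a_i+\mathbf b_i)\,0^{k-t-L}.$$
There are $J=\nu k-O(1)$ such vectors. They are linearly independent over $\mathbb F_2$, since a dependency would give one among the $\mathbf a_i+\mathbf b_i$ over $\mathbb F_2[D]$. Hence the map $Q\mathbf s=(\mathbf s\cdot\mathbf e_{i,t})_{i,t}$ is onto $\mathbb F_2^J$. We claim that
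$$2^k|\widehat{\mu_u}(\mathbf s)|\le\theta^{w(Q\mathbf s)}.\tag{10}$$

Call $t\in I$ active if $\mathbf s\cdot\mathbf e_{i,t}=1$ for some $i$. At least $w(Q\mathbf s)/q$ times are active. Selecting greedily from the left, we find at least $w(Q\mathbf s)P/(qL)\ge w(Q\mathbf s)/L$ active times whose windows $\{t+1,\dots,t+L\}$ are disjoint.

Let $W_h$ be the transition matrix in which an edge labelled $x$ is given the sign $(-1)^{s_hx}$. Then $2^k\widehat{\mu_u}(\mathbf s)$ is the sum of row $u$ of $W_1\cdots W_k$. Multiplication by $W_h$ does not increase the $\ell_1$ norm of a row vector.

At the start of a selected window, this row vector is supported on the class of $v$. From each state of that class, there are two walks that reach $v$ in $\ell_0$ common steps and then read $\mathbf a_i$ and $\mathbf b_i$, where $i$ witnesses that the time is active. Both walks end at $v$, they have opposite signs, and each has probability at least $p^L$. Their cancellation shows that crossing the window multiplies the $\ell_1$ norm by at most $1-2p^L\le\theta^L$. This proves (10).

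*Step 3: summation over the dual code.* Let $\mathcal C=\mathrm{RM}(m-j,r_m)$ and $n=2^{m-j}$. Applied to rows, $Q$ maps $(\mathcal C^\perp)^{[k]}$ onto $(\mathcal C^\perp)^{[J]}$, with fibres of size $|\mathcal C^\perp|^{k-J}$. By (1), (10) and Theorem II.2,
$$Z(\mathcal C;\mu_u)\le\frac1{|\mathcal C^\perp|^{k}}\sum_{Y\in(\mathcal C^\perp)^{[k]}}\prod_{i=1}^n\theta^{w(QY_i)}
=\Big(\frac1{|\mathcal C^\perp|}\sum_{\mathbf s\in\mathcal C^\perp}\theta^{w(\mathbf s)}\Big)^J
\le\Big(\frac{2^{H_{R_0}(\mathcal C^\perp)}}{|\mathcal C^\perp|}\Big)^J.$$
The duals $\mathcal C^\perp$ are RM codes whose rates tend to $1-R$. If $R\ge R_0$, then (3) and (4) give $H_{R_0}(\mathcal C^\perp)=o(n)$. Thus, as $m\to\infty$,
$$Z(\mathcal C;\mu_u)^{1/n}\le2^{-(1-R)J+o(1)}.$$

Every row of a constrained array lies in the support of some $\mu_u$. By (2) and part 1 of Lemma III.2,
$$N(\mathrm{RM}(m,r_m);\mathcal A)^{1/n}\le\sigma^{-1}2^{kC_0}\sum_uZ(\mathcal C;\mu_u)^{1/n}.$$
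It follows that $\overline{\mathsf R}(\mathcal A)\le C_0-\nu(1-R)+O(1/k)$. Neither $R_0$ nor the implied constant depends on $k$, so we may let $k\to\infty$. ∎

*Remark.* RM codes of rate below the capacity $C$ of a binary-input memoryless symmetric channel have vanishing block error probability [8]. For the constraints of Theorem III.4, their constrained subcodes therefore achieve every positive rate below $C_0-\nu(1-C)$. No choice of coset is needed.

## IV. Examples

### A. The $(1,\infty)$-RLL Constraint

The table compares the limit in Theorem III.2 with some of the sampling estimates in [3, Table II]. At these lengths, the agreement is close for $R>0.6115$ and weaker for the low-rate code.

| Code | $R$ | Estimated subcode rate [3] | $\psi(R)$ |
|---|---|---|---|
| RM(8,3) | 0.3633 | 0.1391 | 0.1816 |
| RM(8,4) | 0.6367 | 0.3343 | 0.3310 |
| RM(7,4) | 0.7734 | 0.4692 | 0.4677 |
| RM(8,5) | 0.8555 | 0.5520 | 0.5497 |
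| RM(7,5) | 0.9375 | 0.6340 | 0.6317 |

### B. The $(d,\infty)$-RLL Constraints

The standard graph of $S^d$ is strongly connected, deterministic and aperiodic. Theorem III.4 therefore gives $\mathsf R(S^d)=\kappa_d-1+R$ for $R$ sufficiently close to $1$. The following bounds hold at all rates.

**Proposition IV.1.** *Let $d\ge1$ and $R\in(0,1)$. Let $\eta>1$ be the unique solution of $\eta=2^{R-1}(1+\eta^{-d})$. Then*
$$\max\Big\{\frac R{d+1},\ \kappa_d-1+R\Big\}\le\underline{\mathsf R}(S^d)\le\overline{\mathsf R}(S^d)\le\log\eta.$$
*The rate $R/(d+1)$ is attained by linear subcodes.*

*Proof.* In the left-hand code of (2), set to zero every column whose index is not divisible by $d+1$. This gives a linear constrained subcode of limiting rate $R\lfloor k/(d+1)\rfloor/k$. Letting $k$ grow slowly with $m$ gives $R/(d+1)$. The other lower bound comes from Theorem III.4.

For the upper bound, let $\mathcal C$ be a linear code of length $n$ and rate $R$. Put $\theta=\eta^{-d}$, so that $\log(1+\theta)=1-R+\log\eta$. For $F\subseteq[n]$, apply Theorem II.2 and (3) to $\mathcal C_F$, viewed as a code of length $|F|$. Since $H_{1-R}(\mathcal C_F)\le H_{1-R}(\mathcal C)$, we obtain
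$$\sum_{\mathbf c\in\mathcal C_F}\theta^{w(\mathbf c)}\le2^{n\Delta(\mathcal C)}\eta^{|F|}.\tag{11}$$

Now build arrays with all rows in $S^d$, one column at a time. Give a partial array the weight $\eta^{-h}$, where $h$ is the total number of further zeros that the constraint forces in its rows. Let $F$ be the set of rows in which no zero is forced. The next column must be some $\mathbf c\in\mathcal C_F$, and appending it multiplies the weight by $\eta^{n-|F|}\theta^{w(\mathbf c)}$.

By (11), each column multiplies the total weight by at most $2^{n\Delta(\mathcal C)}\eta^n$. Every array has weight at least $\eta^{-dn}$. Hence
$$\frac{\log N(\mathcal C^{[k]};S^d)}{nk}\le\Big(1+\frac dk\Big)\log\eta+\Delta(\mathcal C).$$
The result follows from (2), (4) and the continuity of $\eta$ in $R$. ∎

Linear $(d,\infty)$-RLL subcodes have asymptotic rate at most $R/(d+1)$ [2, Theorem III.3]. The construction in [2] meets this bound when $d+1$ is a power of two, and Proposition IV.1 meets it for every $d$.

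The lower bound in Proposition IV.1 is not always tight when $d=2$. To see this, let $\mathcal B$ consist of the length-$k$ words of $S^2$ that vanish at every third position and at the last two positions. On the remaining $2k/3-O(1)$ positions, the constraint forbids exactly two consecutive ones. Theorem III.3 gives
$$\underline{\mathsf R}(S^2)\ge\tfrac23(\kappa_1-1+R).$$
This exceeds both $R/3$ and $\kappa_2-1+R$ for $0.612\le R\le0.734$.

### C. The $2$-Charge Constraint

The graph of the $2$-charge constraint in [1] has $P=2$ and $C_0=1/2$. A closed walk at its initial state reads $0$, then a sequence of blocks $01$ or $10$, and finally $1$. The sums of two such labels span the line through $(D,1)$, so $\nu=1/2$. Theorem III.4 gives the exact rate $R/2$ for $R$ close to $1$. This exceeds $C_0-1+R$, so the factor $\nu$ cannot be omitted.

## V. Conclusion

We determined the exponent of the counting identity of [1] for the $(1,\infty)$-RLL constraint and lexicographically ordered RM codes of every rate in $(0,1)$. For the graph constraints of Theorem III.4, we determined it at all sufficiently high rates.

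Several questions remain. We do not know the exact rate of the $(d,\infty)$-RLL subcode for $d\ge2$ at low and intermediate rates, and the threshold $R_0$ in our proof is not optimized. It would be interesting to know whether Theorem III.3, optimized over $\mathcal B$, is tight for every irreducible aperiodic constraint. Other coordinate orderings, and periods that are not powers of two, are also not covered by our exact results.
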